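# TCP NewReno with Random Packet Drops: Where the Square Root Law Holds and Where It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.**

*This report determines the long-term throughput $R$, in packets per round trip time (RTT), of a packet-level TCP NewReno sender as the drop probability $p$ tends to zero. The assumptions are as follows. (i) A single source always has data to send. (ii) All transmissions are dropped independently with probability $p$, and every delivered packet is acknowledged. (iii) The RTT is constant, and capacity, receiver window and burst size are unlimited. (iv) The slow start threshold is set to half the amount outstanding, and partial acknowledgements do not restart the timer. (v) The retransmission timeout is $K\ge2$ RTTs, with $K=p^{-a+o(1)}$. We prove four results. (a) For $a<1/2$ the square root law $R\sim1.31/\sqrt p$ holds. (b) For $1/2\le a\le3/4$, $R=K^2p^{1/2+o(1)}$. (c) For $a>3/4$, $R\sim1/(p(1+pK))$. The throughput therefore exceeds the square root law by a power of $1/p$ whenever $1/2<a<3/2$, and it can increase both with the drop probability and with the timeout. (d) The cause is the threshold formula: a small change to it restores the square root law for all $a<3/2$.*

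***Contents.*** 1. Introduction. 2. Related work. 3. Definitions. 4. Throughput laws. 5. Full throughput model. 6. Proof of the laws. 7. Conclusion.

# 1. Introduction

The square root law says that a long TCP connection delivers about $1.3/\sqrt p$ packets per RTT. Its proofs concern an idealized window that grows by one per RTT and is halved at each loss. Timeouts are usually added as a correction that lowers the rate.

Zaragoza [1] asked for the throughput of the protocol itself, followed packet by packet. His sender takes the formula of RFC5681 literally and halves the *amount outstanding*. His model substitutes the congestion window for that amount, because the two rarely differed in his simulations. We analyze the sender without the substitution, with independent drops, a constant RTT, and no limit on capacity, receiver window or bursts.

The difference matters. During fast recovery the sender keeps sending new data while the cumulative acknowledgement is held back. The amount outstanding grows with every RTT, and the next loss event can *raise* the threshold. When the timeout is long, one lost retransmission can lift the window above $1/p$. From there, two successive recoveries roughly square the number of drops per window, and the window runs away.

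In this setting, and as $p\to0$, the contributions are:

(i) We prove the square root law, with its constant, for the complete sender when the timeout is at most $p^{-1/2+\varepsilon}$ RTTs. See Theorem 1(a).

(ii) We show that the exponent $1/2$ is sharp, and we find the two laws that apply beyond it. See Theorem 1(b) and (c).

(iii) We show that a change to the threshold formula alone removes the excess throughput. See Theorem 2.

Section 2 discusses related work and section 3 defines the model. Section 4 states the results, which are proved in sections 5 and 6.

The following abbreviations and notations are used.

> Ack, acknowledgement. DA, duplicate ack. TD, third consecutive DA. TO, timeout.
> $W$, congestion window. $S$, slow start threshold. $\theta$, amount outstanding. $\sigma=W-\theta$.
> $q=1-p$, $\ell=\log(1/p)$, $M=\min(K,1/p)$, and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

# 2. Related work

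Mathis *et al.* [2] derive the square root law for periodic losses. Ott, Kemperman and Mathis [3] and Dumas, Guillemin and Robert [4] treat independent losses in the idealized model and obtain the constant 1.31. The autoregressive description of the squared window that we use in section 6.2 comes from that line of work. Altman *et al.* [5] allow stationary loss processes, and Ott and Swanson [6] allow more general increase and decrease rules. In these models a loss reduces the window by definition.

Padhye *et al.* [7] add timeouts for Reno, and Parvez *et al.* [8] model the fast recovery of NewReno. Both give approximate formulas and validate them experimentally. Their timeout terms lower the rate.

The closest work is [1]. It gives an exact decomposition of the send rate, evaluates the terms approximately, and distinguishes linear, square root and timeout regimes. It also computes the amount of new data sent in the first RTT of a recovery, which we extend in section 5.2. It reports an unexplained difference between the calculated and simulated tails of the window distribution.

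Implementers know that the window variables are distorted during recovery; see for example [12]. RFC6582 [10] warns about bursts at the end of a recovery. RFC5681 [9] gives half the amount outstanding as an upper limit for the threshold, and its section 4.3 asks that two successive indications of congestion lower the threshold twice. Our analysis shows that using the upper limit, as [1] does, can defeat that intention. We know of no earlier work that derives the consequence for throughput, or that proves the square root law for the complete sender.

# 3. Definitions

### 3.1 TCP background

An ack carries the lowest sequence number not yet received. The sender stores the latest such value $u$, the next number to send $nxt$, a recovery point $r$ and a counter $cnt$. We put $\theta=nxt-u$. An ack is *new* if it advances $u$, and a DA otherwise. The sender is in *open*, *recovery* or *go-back* mode and follows five rules.

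**R1. Sending.** After each ack or TO, except an ack that triggers R3, it sends packet $nxt$ and increments $nxt$ as long as $\theta<W$.

**R2. New ack in open or go-back mode.** It updates $u$, sets $nxt=\max(nxt,u)$ and restarts the timer with duration $K$. If $W\le S$, then $W$ increases by one. Otherwise $cnt$ increases by one; when it reaches $W$, it is reset and $W$ increases by one. Go-back mode changes to open mode when $u\ge r+2$.

**R3. TD in open mode.** It sets $S=\max(\lfloor\theta/2\rfloor,2)$, $W=S+3$, $cnt=0$ and $r=nxt-1$. It retransmits $u$, restarts the timer with duration $K$ and enters recovery. Other DAs outside recovery have no effect.

**R4. Acks in recovery.** A DA adds one to $W$. A *partial* ack, which leaves $u\le r$, subtracts the advance of $u$ from $W$, adds one, and triggers the retransmission of $u$. A *full* ack, which gives $u>r$, sets $W=S+1$, restarts the timer with duration $K$ and returns to open mode.

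**R5. TO.** Unless $u$ is unchanged since the previous TO, it sets $S=\max(\lfloor\theta/2\rfloor,2)$. It then sets $W=1$, $cnt=0$ and $nxt=u$, lets $r$ be the highest number ever sent, and enters go-back mode. The timer is restarted with twice its previous duration, up to $64K$.

The connection starts in open mode with $W=2$ and any $S\ge2$.

NOTE: These rules follow section 3.1 of [1], which is based on [9, 10, 11]. We read the "min" in its threshold formula as the "max" of RFC5681. Following RFC5681, $S$ is held constant only if the *timer* has already resent the packet. Following RFC6582, DAs remain disabled after repeated TOs, whereas the simulator of [1] enables them. In R4, $W$ may become negative, which only prevents sending.

### 3.2 Network settings

Time is counted in RTTs and transmission takes no time. A packet sent at instant $t$ is *examined* at instant $t+1$, and until then it is in the *pipe*. Packets are examined one at a time, in the order sent. An examined packet is dropped with probability $p$, independently of everything else. Otherwise it is delivered and its ack is processed at once. The timer is checked after the examinations of each instant.

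The throughput is $R=\lim_{t\to\infty}u(t)/t$.

Throughout, $K=K(p)\ge2$ is an integer and $\log K/\ell\to a\in[0,\infty)$ as $p\to0$. We always take $p$ small enough. Positive constants $c$ and $C$ may depend on $a$ and on fixed parameters, but not on $p$.

# 4. Throughput laws

### 4.1 The three laws

Let $\xi_0,\xi_1,\dots$ be independent exponential variables of mean one. The constant of [3, 4] is

$$c_*=\frac{2}{\mathbb E\big(2\sum_{i\ge0}4^{-i}\xi_i\big)^{1/2}}\approx1.31. \tag{1}$$

**Theorem 1.** *In the model of section 3, $R$ exists and is almost surely constant. As $p\to0$:*

*(a) If $a<1/2$, then $R\sim c_*/\sqrt p$.*

*(b) If $1/2\le a\le3/4$, then $R=K^2p^{1/2+o(1)}$.*

*(c) If $a>3/4$, then $R\sim\dfrac1{p(1+pK)}$.*

### 4.2 Domains of validity

Table 1 restates the theorem for large $K$, with $p$ a power of $K$.

**Table 1. The three regimes.**

| Drop probability | Throughput | Most packets are acknowledged in | Most time is spent in |
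|---|---|---|---|
| below $K^{-2}$ | $c_*/\sqrt p$ | ordinary operation | ordinary operation |
| between $K^{-2}$ and $K^{-4/3}$ | $K^2p^{1/2+o(1)}$ | runaways | ordinary operation |
| above $K^{-4/3}$ | $1/(p(1+pK))$ | runaways | repair after runaways |

The first boundary lies where the timeout is comparable to the ordinary time between drops, $p^{-1/2}$ RTTs. Three consequences follow.

- For $1/2<a<3/2$, $R\sqrt p$ grows like a positive power of $1/p$.
- Raising $p$ from $K^{-2}$ to $K^{-4/3}$ multiplies the throughput by $K^{1/3+o(1)}$.
- Lengthening the timeout from 2 to $p^{-0.8}$ RTTs multiplies it by about $1/(c_*\sqrt p)$.

### 4.3 A corrected threshold

The *corrected sender* changes only the formula for $S$. It replaces $\theta$ by $\min(\theta,W)$ outside recovery, and by $\min(\theta,S)$ at a TO that occurs during recovery.

**Theorem 2.** *For the corrected sender in the same network, $\limsup_{p\to0}R\sqrt p\le c_*$ for every $a$. If $a<3/2$, then $R\sim c_*/\sqrt p$.*

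# 5. Full throughput model

### 5.1 Exact model

A *hole* is a sequence number whose first transmission is dropped. It is *discovered* when that transmission is examined, and *repaired* when a copy is delivered. A packet is *critical* if its number equals $u$ when it is examined. The new acks come exactly from delivered critical packets.

A state is *clean* if the mode is open, the timer has just been restarted, $\theta=W$, and the pipe consists exactly of the first transmissions of all outstanding packets.

A *cycle* starts in a clean state and has two parts.

- The first part lasts until a TO. It consists of *episodes* $j=1,\dots,J$. An episode starts in a clean state and ends at the next full ack that produces a clean state, or at the TO.
- The second part is the go-back period. Section 5.3 shows that it ends in a clean state.

We use the following quantities of a cycle.

> $T$, its duration. $N=A+B$, the advance of $u$, split between the two parts.
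> $H$, the number of holes among these $N$ numbers.
> $Y$, the number of retransmissions delivered in the first part.
> $\theta^*$, the amount outstanding at the first TO.
> $W_1,S_1$, the initial window and threshold. $W^+,S^+$, those of the next cycle.

### 5.2 Calculation of an episode

**Window growth.** Suppose R2 processes $g$ new acks and takes the window from $W$ to $w$. The quantity $Q=W(W-1)+2\,cnt$ satisfies $|\sqrt Q-W|\le1$. It increases by exactly 2 per ack when $W>S$, and by at least 2 otherwise. Hence

$$\sqrt{W^2+2g}-2\le w\le\min\{W+g,\ \max(W,S+1)+\sqrt{2g}+2\}, \tag{2}$$

and $|w-\sqrt{W^2+2g}|\le2$ if $W>S$.

In episode $j$, let $W_j$ be the initial window and $G_j$ the number of packets delivered before the first hole. Let $w_j$ be the window when that hole is discovered, and $\tau_j$ the time elapsed until then. The variable $G_j$ is independent of the past, with $\mathbb P(G_j\ge g)=q^g$.

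Call the initial pipe generation 0, and let generation $i+1$ consist of the packets released by the acks of generation $i$. Generation $i$ is examined $i$ or $i+1$ time units after the start. Each generation is larger than the previous one, by exactly one if $W_j>S$. Locating the generation of the first hole gives

$$G_j/w_j-1\le\tau_j\le\sqrt{2G_j}+1,\qquad |\tau_j-(w_j-W_j)|\le1\ \text{ if }W_j>S. \tag{3}$$

Write $w=w_j$. The outstanding window contains $d=1+\mathrm{Bin}(w-1,p)$ holes. If $w-d\ge3$, a TD occurs within one time unit, with $\theta=w$. Otherwise a TO follows.

**Recovery.** A *round* runs from a retransmission to its examination and lasts one time unit. Each retransmission concerns the lowest unrepaired hole. If all are delivered, a recovery needs one round per hole in $[u,r]$, and it succeeds exactly when there are at most $K$ such holes. A dropped retransmission freezes $u$ until the TO.

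Let $f$ count the first transmissions in the pipe, and $b$ the discovered, unrepaired holes. During a recovery $b\ge1$, and we have three facts.

**(F1)** *The sum $\sigma+f+b$ is constant and at most $S$. It equals $S$ in the first recovery of an episode.*

At the TD the sum is $S+3$ minus the number of packets delivered above $u$. That number is at least 3, and is exactly 3 in the first recovery. Afterwards, a DA moves one unit from $f$ to $\sigma$, a dropped first transmission from $f$ to $b$, a partial ack from $b$ to $\sigma$, and a new packet from $\sigma$ to $f$.

It follows that $f+b\le S$ whenever a new packet has just been sent. So fewer than $S$ new packets are sent in any round or instant. In a first recovery with $w\ge5$ and $d\le S$, we have $\sigma=0$ from the end of the first round on. Each round then sends exactly $S-b$ new packets, with $b$ evaluated at the end of the round.

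**(F2)** *A DA or partial ack releases at most one new packet.*

Indeed, $\sigma\le0$ at the TD unless $\theta=4$, and in that case no DA or partial ack can follow.

**(F3)** *At the full ack, either the state becomes clean with $W=S+1$, or $u$ is a discovered hole. In the second case a TD occurs within one time unit, or a TO follows.*

This holds because $f<S$ at the full ack.

**Simple episodes.** An episode is *simple* if $w\ge6$, $d\le2$, its $d$ retransmissions are delivered and, when $d=2$, no new packet of the first round is dropped. It then ends in a clean state with window $\lfloor w/2\rfloor+1$. For $w\ge6$ its conditional probability $s(w)$ satisfies

$$s(w)\ge\max\{q^w,\ 1-2p-p^2w^2\}\ge e^{-C(p+p^2w^2)}. \tag{4}$$

By (2), $G_j\ge32$ implies $w_j\ge6$, and after a simple episode

$$\Big|w_{j+1}-\sqrt{w_j^2/4+2G_{j+1}}\Big|\le3. \tag{5}$$

**Tame episodes.** Fix $k\ge2$ and put $C_k=k^{k+1}$. An episode is *wild* if $k+1$ holes are discovered in it before any retransmission is dropped. Otherwise it is *tame*.

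**Lemma 1.** *Given $w$, an episode is wild with probability at most $(C_kpw)^k$. In a tame episode, $u$ advances by at most $C_kw$ beyond the first hole. A tame episode ends either in a clean state with $W\le C_kw$, or in a TO with $\theta^*\le(K+2)C_kw$.*

*Proof.* Stop when the episode ends, a retransmission is dropped, or hole number $k+1$ is discovered. At most $k$ rounds have begun by then. A recovery entered with $\theta$ outstanding has $S\le\theta/2$. By (F1) it sends at most $kS+S+1\le k\theta$ new packets, including those sent at its full ack. Only these packets can be outstanding after the full ack.

So at most $w(1+k+\dots+k^k)\le C_kw$ numbers have been used, counting from the first hole. A wild episode needs $k$ further holes among them, which gives the probability bound. After a dropped retransmission, $u$ is frozen and fewer than $S$ packets are sent in each of at most $K+1$ instants. ∎

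### 5.3 Calculation of the go-back period

The packets in the pipe at the first TO are *leftovers*. They have distinct numbers and are examined at the next instant. Packets sent in go-back mode are *go-back packets*. Between two TOs they are sent in increasing order, and only acknowledged numbers are skipped. At every later TO the pipe is empty.

If a critical go-back packet is dropped, $u$ is frozen until the next TO. Conversely, at a later TO, the last copy of $u$ was examined after every packet that could have advanced the ack to $u$. That copy was therefore critical and dropped.

Because of the sending order, the period ends exactly when the first transmission of $r+1$ is critical and delivered. All higher packets are then first transmissions still in the pipe, so the state is clean.

Let $U$ and $D$ count the delivered and the dropped critical go-back packets. Then $U\le H+1$, and $D$ is the number of TOs after the first. Wald's identity gives $\mathbb ED=(p/q)\,\mathbb EU$.

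Cut the period at the TOs at which $u$ has advanced since the previous TO, and call the pieces *attempts* $i=1,\dots,I$. Let $L_i\ge1$ be the number of new acks in attempt $i$ and $V_i$ its largest window. Put $L=\sum_iL_i$.

After its first new ack, an attempt produces new acks only while critical packets keep being delivered, first among the leftovers and then among the go-back packets. Given the past at the start of the attempt, $L_i$ is thus dominated by one plus two geometric variables, and $\|L_i\|_k\le C/p$.

In go-back mode $\theta\le W$, so attempt $i\ge2$ has threshold at most $\max(V_{i-1}/2,2)$. By (2), $V_i\le V_{i-1}/2+7\sqrt{L_i}$. Hence

$$V_i\le L_i+1\le2L_i,\qquad V_i\le2^{2-i}L_1+7\sum_{j=2}^i2^{j-i}\sqrt{L_j}. \tag{6}$$

### 5.4 Calculation of the moments

**Lemma 2.** *Fix $k\ge1$. Conditionally on the initial state of a cycle:*

*(a) $\|Y\|_k+\|J\|_k\le C/p$ and $\|A\|_k\le Cp^{-2}$.*

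*(b) $\|\theta^*\|_k\le CK\,(W_1+(K+\ell)/p)$.*

*(c) Conditionally on the whole first part, $\|L\|_k+\|B\|_k\le C\theta^*$.*

*(d) $\|W^+\|_k\le Cp^{-1}(1+pW_1)^{1/2}$.*

*Proof.* (a) Use one sequence of independent coins for first transmissions, indexed by sequence number, and a second for the retransmissions of R3 and R4. Then $Y$ is at most the initial run of successes in the second sequence, and $J\le Y+1$. Each hole among the first $A$ numbers uses one of these successes. Thus $\mathbb P(A\ge i)\le\mathbb Eq^{\mathrm{Bin}(i,p)}=(1-p^2)^i$.

(b) For $s\ge1$, let $\Lambda(s)$ be the length of the longest block of consecutive numbers that starts among the first $A+1$ numbers of the cycle and contains at most $s$ holes. For integer $x\ge2s/p$, the Cauchy–Schwarz and Chernoff inequalities give

$$\mathbb P(\Lambda(s)\ge x)\le\sum_{i\ge1}\mathbb P(A+1\ge i)^{1/2}\,\mathbb P(\mathrm{Bin}(x,p)\le s)^{1/2}\le Cp^{-2}e^{-px/16}.$$

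Therefore $\|\Lambda(s)\|_k\le C(s+\ell)/p$.

Let $\overline W$ be the largest open-mode window of the first part. A successful recovery repairs a block with at most $K$ holes, so it leaves $W\le\Lambda(K)$. A run without drops adds at most $\Lambda(K)$. Thus $\overline W\le W_1+2\Lambda(K)$.

Sending in open mode leaves at most $\overline W$ packets in the pipe. By (F2), only a partial ack can otherwise enlarge the pipe, and only by one. So the pipe never exceeds $\overline W+Y$, and a recovery sends at most $(K+1)(\overline W+Y)$ new packets. At a TD, $\theta$ is at most the larger of $\overline W$ and the number of new packets sent in the preceding recovery. Hence $\theta^*\le2(K+1)(\overline W+Y)$, which proves (b).

(c) Before the period ends we have $u\le r+1$, so attempt $i$ sends at most $V_i\le2L_i$ numbers for the first time. Hence $B\le\theta^*+2L$.

Each new ack comes from a different number. That number is one of the $\theta^*$ outstanding at the first TO, or a hole among the numbers sent later, or the final packet. So $L\le\theta^*+1+h(2L)$, where $h(y)$ counts the holes among the first $y$ numbers not yet sent at the first TO. If $L\ge2\theta^*+2$, then $h(2L)\ge L/2$. The probability that $h(2y)\ge y/2$ for some $y\ge x$ is at most $Ce^{-cx}$. This proves (c).

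(d) By (6), $W^+=V_I\le2L_1+14\max_i\sqrt{L_i}$. For every fixed $m$,

$$\mathbb E\max_iL_i^m\le\mathbb E\sum_iL_i^m\le Cp^{-m}\,\mathbb EI.$$

By (b) and (c), $\mathbb EI\le\mathbb EL\le p^{-m_0}(1+pW_1)$ for a constant $m_0$. Take $m\ge\max(k,m_0)$. ∎

**Lemma 3.** *The initial states of the cycles, with numbers and times taken relative to $u$ and the present instant, form a Markov chain. It has a unique stationary law and satisfies the ergodic theorem from every initial state. Under that law, for each fixed $k$,*

$$\|W_1\|_k\le C/p,\qquad\|\theta^*\|_k\le CK(K+\ell)/p, \tag{7}$$

$$R=\mathbb EN/\mathbb ET,\qquad\mathbb EH=p\,\mathbb EN. \tag{8}$$

*Proof.* The state space is countable. Lemma 2(d) gives the drift inequality

$$\mathbb E[(pW^+)^k\mid\text{initial state}]\le\tfrac12(pW_1)^k+C.$$

Suppose that the whole initial window is dropped, that packet $r+1$ is dropped in each of the first two attempts, and that nothing else is dropped. The third attempt then ends in one fixed state, with $W=3$ and $S=2$. This event has a positive probability that depends only on $W_1$ and $p$.

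The Foster–Lyapunov criterion [13] now gives positive recurrence, the ergodic theorem and the first bound in (7). The second bound follows from Lemma 2(b). The ergodic theorem gives the formula for $R$; the finiteness of $\mathbb ET$ is shown in the next proof. The last identity is the law of large numbers for first transmissions. ∎

From now on, expectations refer to a stationary cycle unless a condition is stated.

### 5.5 Calculation of the duration

**Lemma 4.** *We have $\mathbb E\sum_j\tau_j\le Cp^{-3/2}$, and*

$$(1+pK)\big[(1-Cp^{1/4})\,p\,\mathbb EN-Cp^{-5/4}\big]\le\mathbb ET-\mathbb E\sum_j\tau_j\le(1+Cp)(1+pK)\,p\,\mathbb EN+C(p^{-1}+K). \tag{9}$$

*Proof.* The first claim follows from (3), Lemma 2(a) and Wald's identity. In the first part, each of at most $Y+1$ TDs is preceded by at most one unit of waiting. Successful recoveries take at most $Y$ units, and the final wait is at most $K$. So the first part lasts between $\sum_j\tau_j$ and $\sum_j\tau_j+2Y+K+1$.

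The second part consists of *active* instants, which contain a new ack, and of $D$ waiting stretches, each ending in a TO.

*Upper bound.* There are at most $U+1\le H+2$ active instants. A waiting stretch that follows a new ack lasts $K$. One that directly follows a TO lasts at most $64K$ and requires the drop of the packet resent by the timer. The expected number of the latter is at most $p(\mathbb ED+1)$. Now use $\mathbb ED=(p/q)\mathbb EU$ and (8).

*Lower bound.* Put $v=p^{-3/4}$. Call a hole *isolated* if no hole of the same cycle lies within distance $v$ below it. Let $H'$ count the isolated holes repaired by a go-back packet in an attempt with $V_i\le v$.

Such a packet can be sent only after all earlier holes have been acknowledged. It is therefore critical, and different such packets are examined at different instants. So $H'$ is at most $U$, and at most the number of active instants. The second part thus has mean duration at least

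$$\mathbb EH'+K\,\mathbb ED\ge(1+pK)\,\mathbb EH'.$$

It remains to bound $H-H'$. At most $Y+1$ holes are repaired by R3 and R4. By the law of large numbers, the mean number of non-isolated holes is at most $p^{1/4}\mathbb EH$.

The go-back packets of attempt $i$ repair at most $L_i$ holes as critical packets, and at most $V_i$ more after $u$ is frozen. The attempts with $V_i>v$ therefore repair at most $(3/v)\sum_iL_iV_i$ holes. Use (6), the inequality $\sqrt{L_j}\,L_i\le L_j^{3/2}+L_i^{3/2}$, and $\mathbb EI\le1+\mathbb ED$. This gives

$$\mathbb E\sum_iL_iV_i\le C(p^{-2}+p^{-3/2}\,\mathbb EI)\le C(p^{-2}+p^{-1/2}\,\mathbb EH). \tag{10}$$

Hence $\mathbb EH'\ge(1-Cp^{1/4})\mathbb EH-Cp^{-5/4}$. ∎

### 5.6 Calculation of ordinary operation

**Lemma 5.** *Fix $\lambda>0$. From any initial state with $W_1\le\lambda/p$, the following hold together with probability at least $c$:*

$$J\ge\lfloor1/p\rfloor,\quad T\ge cp^{-3/2},\quad W^+\le Cp^{-1/2},\quad cMp^{-1/2}\le S^+\le CKp^{-1/2}.$$

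*Proof.* Put $\nu=\lfloor1/p\rfloor$ and draw $G_1,\dots,G_{2\nu}$ in advance. Let $\hat w_j$ be the value that $w_j$ takes if all earlier episodes are simple.

With probability $q^{64\nu}\ge c$, all these $G_j$ are at least 32. Given this event, the $G_j-32$ are again independent and geometric. So with probability at least $c$ we also have:

- $G_1\le1/p$ and $\sum_jG_j\le3\nu/p$;
- at least $\nu/2$ indices in each of $[1,\nu]$ and $(\nu,2\nu]$ satisfy $G_j\ge1/(2p)$.

Fix such a sequence. Then $\hat w_j\ge6$ and $\hat w_1\le(\lambda+1)/p$. By (5), $\hat w_{j+1}\le\hat w_j/2+\sqrt{2G_{j+1}}+3$, so Minkowski's inequality gives $\sum_j\hat w_j^2\le Cp^{-2}$. By (4), $\prod_js(\hat w_j)\ge c$.

Call $j$ *typical* if $G_j\ge1/(2p)$ and $\hat w_j\le C'p^{-1/2}$. For $C'$ large, each half contains at least $\nu/4$ typical indices. By (2) and (3), a typical episode has $\hat w_j\ge cp^{-1/2}$ and $\tau_j\ge cp^{-1/2}$.

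For typical $j>\nu$, consider the event that all earlier episodes are simple, episode $j$ has $d=1$, and its retransmission is dropped. These events are disjoint, and each has probability at least $cp$. Their union has probability at least $c$, and on it the bounds for $J$ and $T$ hold.

In the final recovery $S=\lfloor\hat w_j/2\rfloor$, and the first round sends $S-1$ new packets. Each starts a chain in which every delivered packet releases one more, until a drop or the TO. Independently of the others, a chain contains at least $\lfloor M\rfloor$ packets with probability at least $q^M\ge1/3$. So with probability tending to one,

$$cMp^{-1/2}\le\theta^*\le CKp^{-1/2}.$$

Each chain contains at most one hole, so there are at most $S$ holes to repair. The leftovers produce only DAs. With probability at least $q^{S+1}\to1$, no critical go-back packet is dropped. Then $W^+\le S+2$ and $S^+=\lfloor\theta^*/2\rfloor$. ∎

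By (7), $W_1\le\lambda/p$ has probability at least $1/2$ for a fixed large $\lambda$. Since $H\ge J$, Lemma 5 and (8) give

$$\mathbb EJ\ge c/p,\qquad\mathbb ET\ge cp^{-3/2},\qquad\mathbb EN\ge cp^{-2}. \tag{11}$$

### 5.7 Calculation of the runaway

**Lemma 6.** *Suppose that an episode discovers its first hole with window $w$, and that $x=pw$ exceeds a large absolute constant.*

*(a) If $x\le M/50$, then with probability at least $1-C/x-2px$ the episode sends at least $x^2/(5p)$ new packets.*

*(b) If $x^2\le M/50$, then with probability at least $1-C/x-4px^2$ it ends in a clean state, and the next episode discovers its first hole with a window $w'$ satisfying $x^2/12\le pw'\le x^2$.*

*Proof.* In both cases $2x\le K$ and $x^2=pxw\le w/50$. Except with probability $C/x$, we have:

- $x/2\le d\le2x$;
- the first $xw$ numbers above the outstanding window contain at most $2x^2$ holes;
- the first $w/4$ of those numbers contain a hole.

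Except with probability $2px$, the $d$ retransmissions are delivered.

The first recovery then succeeds after $d$ rounds and sends at most $dS\le xw$ new packets. Throughout, $b\le2x+2x^2\le0.08w$. By (F1), each round sends $S-b\ge0.4w$ new packets. The total is at least $0.2xw=x^2/(5p)$, which proves (a).

At the full ack, $u$ stops at the first new hole. The amount outstanding, $\theta_2$, lies between $xw/6$ and $xw$. It exceeds $S+1$, so nothing is sent. The pipe holds between $0.4w$ and $w/2$ packets, of which at most $w/25$ are dropped. A second TD therefore occurs, and it sets $S=\lfloor\theta_2/2\rfloor$.

The second recovery starts with $\sigma\le3-xw/12$. It receives at most $w/2$ DAs and $2x^2$ partial acks, so $\sigma$ stays negative and no new packet is sent. In case (b) it has at most $2x^2\le K$ holes to repair, so it succeeds except with probability $2px^2$.

Nothing is outstanding at its full ack. The state becomes clean with

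$$xw/12\le W=\lfloor\theta_2/2\rfloor+1\le xw/2+1.$$

The next run without drops has length at most $w$, except with probability $e^{-x}$. In that case $xw/12\le w'\le xw/2+1+w\le xw$. ∎

**Lemma 7.** *If $a>1/2$, then $\mathbb EN\ge M^2p^{-1+o(1)}$.*

*Proof.* Put $\gamma=\ell^{1/4}$ and $y=M/\gamma$. Choose the integer $n$ for which $X=y^{2^{-n}}$ lies in $[\gamma,\gamma^2)$.

Apply Lemma 5 to the preceding cycle. With probability at least $c$, we have $W_1\le Cp^{-1/2}$ and $S_1\ge cMp^{-1/2}$. Since $a>1/2$, this threshold exceeds $X/p$. So $w_1=W_1+G_1$ whenever $W_1+G_1\le X/p$. Hence $x_1=pw_1$ lies in $[X/2,X]$ with conditional probability at least $e^{-X}=p^{o(1)}$.

Apply Lemma 6(b) $n$ times, writing $x_i=pw_i$. As long as the applications succeed,

$$12\,(X/24)^{2^{i-1}}\le x_i\le X^{2^{i-1}}.$$

Thus $x_i^2\le y\le M/50$ for $i\le n$, as the lemma requires. Moreover,

$$y^{\,1-\log24/\log X}\le x_{n+1}\le y,$$

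so $x_{n+1}=M^{1-o(1)}$. Now apply Lemma 6(a) to episode $n+1$.

The total failure probability of these steps is at most $C/\gamma+Cpy\to0$. Every packet sent in the first part is acknowledged within the cycle. So $N\ge M^2p^{-1+o(1)}$ with probability at least $p^{o(1)}$. ∎

# 6. Proof of the laws

### 6.1 Proof of Theorem 1(b) and (c)

Existence of $R$ was shown in Lemma 3. Lemma 2 and (7) give

$$\mathbb EN\le Cp^{-2}+CK(K+\ell)/p.$$

Let $1/2\le a\le3/4$. Then $\mathbb EN=K^2p^{-1+o(1)}$, where the lower bound comes from Lemma 7 if $a>1/2$ and from (11) if $a=1/2$. Since $pK\to0$, Lemma 4 and (11) give $\mathbb ET=p^{-3/2+o(1)}$. Dividing proves (b).

Let $a>3/4$. Lemma 7 gives $p^{5/2}\,\mathbb EN\to\infty$. The terms $p^{-3/2}$ and $p^{-5/4}$ in Lemma 4 are then $o(p\,\mathbb EN)$, and $K=o(p^2K\,\mathbb EN)$. Hence $\mathbb ET\sim(1+pK)\,p\,\mathbb EN$, which proves (c). ∎

### 6.2 A criterion for the square root law

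Fix $\delta\in(0,1/4]$ and use $k=\lceil3/\delta\rceil$ in the definition of tame. A cycle is *good* if all its episodes are tame and have $w_j\le p^{-1+\delta}$. Otherwise it is *bad*. By Lemma 1 and (4), given the past, an episode

$$\begin{aligned}&\text{is wild and has }w_j\le p^{-1+\delta}\text{ with probability at most }Cp^3,\\&\text{is not simple and has }w_j\le p^{-1+\delta}\text{ with probability at most }Cp^{2\delta}.\end{aligned} \tag{12}$$

**Lemma 8.** *Suppose that $\mathbb P(\text{good})\to1$ and $\mathbb E\theta^*=o(p^{-2})$. Then $\limsup R\sqrt p\le c_*$. If also $K=o(p^{-3/2})$, then $R\sim c_*/\sqrt p$.*

*Proof. Packets.* In a good cycle, Lemma 1 gives $0\le A-\sum_jG_j\le CJp^{-1+\delta}$. By Lemma 2 and the Cauchy–Schwarz inequality, $\mathbb E[A;\text{bad}]$ and $\mathbb EB$ are $o(p^{-2})$. Wald's identity and (11) give

$$\mathbb EN\sim\mathbb EJ/p,\qquad c/p\le\mathbb EJ\le C/p.$$

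By Lemma 4, $0\le\mathbb ET-\mathbb E\sum_j\tau_j\le C(p^{-1}+K)$. It therefore suffices to show that

$$\bar\tau:=\frac{\mathbb E\sum_j\tau_j}{\mathbb EJ}\sim\frac1{c_*\sqrt p}.$$

*Time.* Number all episodes of the connection consecutively. The $G_j$ are then independent and identically distributed, and $\bar\tau$ is the long-run average of the $\tau_j$. Put $h=\lceil\log_2(1/p)\rceil$ and

$$Z_j=\Big(2\sum_{i=0}^{h-1}4^{-i}G_{j-i}\Big)^{1/2}.$$

Call $j$ *settled* if the preceding $h+1$ episodes are simple and have $w\le1/p$. The map $w\mapsto\sqrt{w^2/4+2G}$ is $\frac12$-Lipschitz, and $2^{-h}/p\le1$. For settled $j$, iterating (5) thus gives $|w_j-Z_j|\le7$ and $|w_{j-1}-Z_{j-1}|\le7$. By (3),

$$\tau_j=Z_j-Z_{j-1}/2+O(1).$$

An unsettled episode lies in a bad cycle, or is among the first $h+1$ of its cycle, or follows a non-simple episode of a good cycle within $h+1$ steps. By (12), their mean number per cycle is at most

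$$\mathbb E[J;\text{bad}]+(h+1)(1+Cp^{2\delta}\,\mathbb EJ)=o(\mathbb EJ).$$

For every $j$, the error $|\tau_j-Z_j+Z_{j-1}/2|$ is at most $\sqrt{2G_j}+1+Z_j+Z_{j-1}$, whose long-run mean square is $O(1/p)$. By the Cauchy–Schwarz inequality, unsettled episodes contribute $o(p^{-1/2})$ to the average error. Hence $\bar\tau=\mathbb EZ_j/2+o(p^{-1/2})$.

Finally, $pG_j$ can be coupled to converge in $L^1$ to an exponential variable of mean one. By (1), $\sqrt p\,\mathbb EZ_j\to2/c_*$. ∎

### 6.3 Proof of Theorem 1(a)

Take $\delta=(1/2-a)/4$. By (7), $\mathbb E\theta^*=o(p^{-2})$. So by Lemma 8 we need only show that $\mathbb P(\text{good})\to1$.

Call an initial state *low* if $\max(W_1,S_1)\le p^{-1+2\delta}$, and condition on such a state. Let $X_j=w_j$ if episode $j$ exists and all earlier episodes are tame with $w\le p^{-1+\delta}$. Let $X_j=0$ otherwise.

A simple episode leaves a window of at most $w_j/2+1$, and any tame episode leaves at most $C_kw_j$. By (2) and (4),

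$$\|X_{j+1}\|_k\le\big(\tfrac12+Cp^{2\delta/k}\big)\|X_j\|_k+Cp^{-1/2}.$$

The case $w_j<6$ is absorbed in the last term. Therefore

$$\|X_j\|_k\le C(2/3)^jp^{-1+2\delta}+Cp^{-1/2}.$$

Markov's inequality gives $\mathbb P(X_j>p^{-1+\delta})\le Cp^3$ for all $j$, and $\mathbb P(X_j>p^{-1/2-\delta})\le Cp^3$ for $j>3\ell$. Sum these bounds and the first bound in (12) over $j\le p^{-2}$, and use $\mathbb P(J>p^{-2})\le Cp$. The last episode is not simple, so by (12) a good cycle with $J\le3\ell$ has probability at most $C\ell p^{2\delta}$.

Thus, except with probability $Cp^\delta$, the cycle is good and $w_J\le p^{-1/2-\delta}$. Lemma 1 then gives $\theta^*\le CKp^{-1/2-\delta}$. Both $W^+$ and $S^+$ are at most $\theta^*+L+2$. By Lemma 2(c) and Markov's inequality, the next state fails to be low with probability at most

$$Cp^\delta+CKp^{1/2-3\delta}\le Cp^{\delta/2}.$$

In the other direction, Lemma 5 shows that a state with $W_1\le\lambda/p$ is followed by a low state with probability at least $c(\lambda)$. In stationarity, the flows into and out of the set of low states are equal. With (7), this gives

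$$\mathbb P(\text{not low})\le\mathbb P(W_1>\lambda/p)+\frac{Cp^{\delta/2}}{c(\lambda)}\le\frac{C''}\lambda+o(1),$$

where $C''$ does not depend on $\lambda$. Since $\lambda$ is arbitrary, $\mathbb P(\text{low})\to1$. Hence $\mathbb P(\text{good})\to1$. ∎

### 6.4 Proof of Theorem 2

The corrected sender still has $S\le\max(\theta/2,2)$ whenever it sets $S$. It agrees with the original sender at the first TD of an episode, and at TOs outside recovery with $\theta\le W$. So Lemmas 1–4 remain valid. Simple episodes are unchanged, so the bound on $J$ in Lemma 5 and the proof of Lemma 8 also remain valid. We check the two hypotheses of Lemma 8 with $\delta=1/4$.

Put $\Phi=\max(W,S+1)$ outside recovery and $\Phi=S+1$ in recovery. Every TD, and every TO that sets $S$, replaces $\Phi$ by at most $\Phi/2+3$. A run of $g$ acks under R2 adds at most $\sqrt{2g}+2$, and nothing else changes $\Phi$. Within a cycle, these runs have lengths $G_j$ and $L_i$ and are separated by reductions.

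Let $\Xi$ be the largest of the $\sqrt{G_j}$ and $\sqrt{L_i}$. The initial, maximal and final values of $\Phi$ then satisfy

$$\Phi_{\max}\le\Phi_1+C\,\Xi,\qquad\Phi^+\le\Phi_1/2+C\,\Xi.$$

As in Lemma 2(d), $\mathbb E\,\Xi^{2m}\le Cp^{-m}(\mathbb EJ+\mathbb EI)$. So $\|\Xi\|_{2m}\le Cp^{-5/8}$ for every large fixed $m$.

By Lemma 2 and (7), $\Phi_1$ has finite moments. Stationarity then gives $\|\Phi_{\max}\|_{2m}\le Cp^{-5/8}$. Hence $\mathbb P(\Phi_{\max}>p^{-3/4})$ tends to zero faster than any power of $p$. Together with (12) and $\mathbb EJ\le C/p$, this gives $\mathbb P(\text{good})\to1$.

In the first part of a cycle, $\theta$ increases only when a packet is sent. After sending in open mode, $\theta\le\Phi_{\max}$. After sending in recovery, (F1) shows that the outstanding block contains at most $S$ holes, discovered or not. So on the event $\{\Phi_{\max}\le p^{-3/4}\}$,

$$\theta^*\le p^{-3/4}+\Lambda(p^{-3/4}),$$

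and the right side has mean $O(p^{-7/4})$. By (7) and the Cauchy–Schwarz inequality, the complementary event contributes $o(1)$. Thus $\mathbb E\theta^*=o(p^{-2})$, and Lemma 8 applies. ∎

NOTE: The send rate of [1] also counts retransmissions. A cycle has at most $Y+1$ retransmissions under R3 and R4. Its number of go-back packets is at most $D+1+\min\{\sum_iL_iV_i,\ B+2L\}$. By (10) and Lemma 2(c), the mean total is $o(\mathbb EN)$ in Theorem 1(a), Theorem 1(c) and Theorem 2, and $O(\mathbb EN)$ in Theorem 1(b). Both theorems therefore hold for the send rate as well.

# 7. Conclusion

We have determined the small-$p$ throughput of the NewReno sender of section 3 on an unlimited path, for every timeout that is polynomial in $1/p$. The square root law holds when the timeout is shorter, by a power of $p$, than the ordinary time between drops. Beyond that point, halving the amount outstanding allows the window to run away. The throughput first grows with the drop probability and then follows the law $1/(p(1+pK))$. The corrected threshold removes the excess.

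The results are asymptotic, and we have not estimated how small $p$ must be. The runaways that carry the excess throughput have about $M^2/p$ packets outstanding, and they use an unrestricted burst at the end of a recovery. A finite receiver window, a saturated path, burst limitation and selective acknowledgements are not covered.

Lemma 5 shows that a lost retransmission can raise the threshold by a factor of order $M$. This is a plausible cause of the unexplained tail of the window distribution in [1], but we have not proved it for the parameters simulated there.
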